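# An Adaptive Algorithm That Approximates the Whole Generalized Spectrum in Subquadratic Time per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A_k$ and $B_k$ be positive definite $d\times d$ correlation matrices, each of which is rescaled and receives a positive semidefinite rank-one term at every sample. Suppose the eigenvalues of $A_k^{-1}B_k$ stay in $[1/\kappa,\kappa]$. We give a randomized algorithm that, after preprocessing, reports all $d$ eigenvalues to relative error $\epsilon$ after every sample, in worst-case time $\tilde O(\epsilon^{-4}d^{\omega-1})$ per sample. Here $\omega\le2.372$ is an exponent for matrix multiplication, time counts exact real operations, and $\tilde O$ hides logarithmic factors, including powers of $\log\kappa$. No statistical model or eigenvalue gap is assumed. Suppose further that there is no rescaling, the matrices grow by a factor of at most $\kappa$, and the data do not depend on the outputs. Then, for fixed $\epsilon$, all $n$ successive spectra cost $\tilde O(nd+d^\omega)$, as does one batch solution. A fixed number of approximate leading eigenvectors can be maintained at the same expected cost when the sample pairs are i.i.d., or when the signal samples are i.i.d. and independent of an arbitrary interference sequence. Under the online matrix-vector conjecture in the same model, subquadratic time per sample is impossible for eigenvalues at high accuracy, and for the leading eigenvector of unrestricted data.

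**Index Terms**—Adaptive generalized eigen-decomposition, rank-one updating, dynamic algorithms, interference cancellation.

## 1 Introduction

We study the simultaneous diagonalization of two running correlation matrices

$$A_k=\alpha_kA_{k-1}+x_kx_k^T,\qquad B_k=\beta_kB_{k-1}+y_ky_k^T,\qquad k=1,\dots,n.\tag{1}$$

Here $A_0,B_0$ are given positive definite matrices, $x_k,y_k\in\mathbb R^d$, and $\alpha_k,\beta_k>0$. This covers sums, averages and exponential forgetting.

Let $\lambda_1(A,B)\ge\dots\ge\lambda_d(A,B)$ be the eigenvalues of $A^{-1}B$, also called the eigenvalues of the pencil $(A,B)$. For matrices or scalars, write $X\approx_\epsilon Y$ if $e^{-\epsilon}Y\preceq X\preceq e^\epsilon Y$. Before sample $k+1$ arrives, we want numbers $\theta_i(k)$ with

$$\theta_i(k)\approx_\epsilon\lambda_i(A_k,B_k),\qquad i=1,\dots,d,\tag{2}$$

and a $d\times p$ matrix $\Phi_k$ with

$$\Phi_k^TA_k\Phi_k\approx_\epsilon I,\qquad \Phi_k^TB_k\Phi_k\approx_\epsilon\operatorname{diag}\big(\lambda_1(A_k,B_k),\dots,\lambda_p(A_k,B_k)\big).\tag{3}$$

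### 1.1 The Cost of Keeping Pace With the Data

Chatterjee and Roychowdhury [8] asked for an algorithm that is cheap enough to follow a data stream and that performs, on finitely many samples, about as well as the batch solution. Their stochastic approximation scheme takes $O(d^2+dp^2)$ operations per sample. Its guarantee is asymptotic, and they leave finite-sample performance aside.

Conditions (2) and (3) are a strong form of their requirement, since they compare with the batch solution at every instant. The obstacle is that merely expressing a new sample in the current eigenbasis costs $d^2$ operations. We show that this product can be avoided.

Assume that the eigenvalues stay in $[1/\kappa,\kappa]$. Our algorithms are randomized, we count exact real operations, and $\tilde O$ hides logarithmic factors. The results are as follows.

1. After $\tilde O(d^\omega)$ preprocessing, (2) is achieved in $\tilde O(\epsilon^{-4}d^{\omega-1})$ operations per sample in the worst case. The samples are arbitrary and may depend on earlier outputs (Theorem 1).
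2. Suppose $\alpha_k=\beta_k=1$, the matrices grow by a factor of at most $\kappa$, and the data do not depend on the outputs. Then (2) costs $\tilde O(nd+\epsilon^{-6}d^\omega)$ in total (Theorem 2).
3. In the same setting, (3) costs $\tilde O(nd+\operatorname{poly}(p/\epsilon)\,d^\omega)$ in expectation, provided that $y_1,\dots,y_k$ are exchangeable given $A_k$ for each $k$ (Theorem 3).
4. Under the online matrix-vector conjecture, the dependence on $1/\epsilon$ in item 1 cannot be made polylogarithmic, and the proviso in item 3 cannot simply be dropped (Theorem 4).

Throughout, $\omega<3$ is any constant larger than the exponent of matrix multiplication. One may take $\omega=2.372$ [2], or any $\omega>9/4$ according to the preprint [17].

### 1.2 Examples From Classification and Signal Detection

For two zero-mean Gaussian classes, the divergence and the Bhattacharyya and Chernoff distances are functions of the generalized eigenvalues [13]. Both ends of the spectrum contribute, which is why (2) asks for relative accuracy in every eigenvalue.

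In the mobile communications problem of [8], $y_k$ contains the desired signal and $x_k$ contains the interference. One sample from a new nearby transmitter can make the previous filter useless, so periodic recomputation does not achieve (3). Item 3 applies when the $y_k$ are i.i.d. and independent of the $x_k$, however the $x_k$ vary. It also applies to i.i.d. pairs $(x_k,y_k)$ with any bounded joint distribution.

Ordinary eigenproblems are special cases. With $A_k=I$, item 1 follows all singular values of a data matrix as rows arrive. With $B_k=I$, item 3 follows the minor components of an arbitrary fixed sequence.

### 1.3 Earlier Methods for Updating Eigen-Decompositions

The classical approach updates a full decomposition through the secular equation [7], [14], and needs at least order $d^2$ operations per sample. Frandsen and Sankowski [12] maintain the characteristic polynomial of a generic symmetric matrix in $\tilde O(d^2)$ operations per rank-one update. Online row sampling [9], implemented as in [16], discards all but $\tilde O(d)$ samples. Combining it with quadratic-time updates still leaves a term $d^3$.

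Cheaper methods give other guarantees. Stochastic iterations such as Gen-Oja [5] take linear time per sample, but their error bounds require a statistical model and depend polynomially on conditioning and gaps. Small sketches estimate all eigenvalues with additive error proportional to the Frobenius norm [20]. Adil and Saranurak [1] maintain the largest eigenpair of one matrix to relative error in nearly linear amortized time, provided that every update decreases the matrix. In (1), the eigenvalues move in both directions.

To our knowledge, no earlier method maintains the whole spectrum to relative accuracy in subquadratic time per dense sample, even when $A_k=I$. We also know of no bound better than $\tilde O(nd+d^\omega)$ for the final spectrum alone, if the dependence on $\kappa$ is to be polylogarithmic.

### 1.4 Compression of a Pencil

The main procedure replaces a pencil by a small one that responds in nearly the same way to the next $K$ samples, before those samples are known. We diagonalize the pencil and round its eigenvalues to a geometric grid. This leaves only a few eigenspaces. Within each of them, future samples matter only through their inner products, and a random projection preserves these. Repeating the compression on all dyadic time scales gives Theorem 1.

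Deflation of repeated eigenvalues [7], subspace embeddings [22] and background rebuilding [18] are standard. The new step is to use rounding and embedding to deflate in advance of the data. Feedback is handled by a union bound over output sequences, as in [4].

Section 2 treats eigenvalues and Section 3 treats eigenvectors. Section 4 gives the conditional lower bounds, and Section 5 concludes.

## 2 Adaptive Computation of All Eigenvalues

We count exact arithmetic operations, comparisons, square roots, and draws of Gaussian or uniform variables. The parameters $n,d\ge2$, $\kappa\ge3$ and $\epsilon,\delta\in(0,1/2]$ are given. Put $\ell=\log(nd\kappa/(\epsilon\delta))$. The notation $\tilde O$ hides powers of $\ell$, and $C$ denotes sufficiently large absolute constants. "With high probability" (w.h.p.) means with failure probability at most $e^{-C\ell}$, which permits union bounds over polynomially many events.

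**ASSUMPTION (A1).** *For $0\le k\le n$, the eigenvalues of $(A_k,B_k)$ lie in $[1/\kappa,\kappa]$.*

**ASSUMPTION (A2).** *We have $\alpha_k=\beta_k=1$, $A_n\preceq\kappa A_0$ and $B_n\preceq\kappa B_0$. The data are independent of the algorithm's random choices.*

For example, the bounds in A1 and A2 hold with $\kappa=3+n/\sigma^2$ for sums started at $A_0=B_0=\sigma^2I$ with samples of norm at most one. Theorem 1 uses only A1.

We use three known results.

**F1.** Inversion, Cholesky factorization and QR factorization of order $m$ take $O(m^\omega)$ operations [11]. For symmetric $M$, one can compute $U$ and a diagonal $D$ with $\|U^TU-I\|\le\eta$ and $\|M-UDU^T\|\le\eta\|M\|$ in $O(m^\omega\operatorname{polylog}(m/\eta))$ operations [19]; see also [3].

**F2.** The singular values of an $h\times K$ standard Gaussian matrix, $h\ge K$, lie within $\sqrt K+t$ of $\sqrt h$, except with probability $2e^{-t^2/2}$ [10].

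**F3.** Suppose a symmetric $d\times d$ martingale starts at zero, has increments of norm at most $\rho$, and has predictable quadratic variation at most $\rho I$. Its final norm exceeds $t\le1$ with probability at most $2de^{-t^2/(3\rho)}$ [21].

Consider a pencil $(A,B)$ of order $m$ with eigenvalues in $[\kappa^{-C},\kappa^C]$, and let $e^{-C\ell}\le\gamma\le1$. Whiten $A$ by its Cholesky factor, apply F1 to the whitened $B$, and round. In $\tilde O(m^\omega)$ operations we obtain $T$ and $D$ with

$$T^TAT\approx_\gamma I,\qquad T^TBT\approx_\gamma D,\tag{4}$$

where $D$ is diagonal and its entries are integer powers of $e^\gamma$ in decreasing order. By the Courant–Fischer theorem, changing both matrices of a pencil within $\approx_\gamma$ changes each eigenvalue within $\approx_{2\gamma}$.

### 2.1 One Compression

**DEFINITIONS.** *A* reduced pencil *of order $m$ is a tuple $\mathcal M=(R,\bar A,\bar B,E)$. Here $R$ is $m\times d$, the matrices $\bar A,\bar B$ are positive definite of order $m$, and $E$ is a list of $d-m$ positive numbers. It is* advanced *through sample $k$ by*

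$$\bar A\leftarrow\alpha_k\bar A+(Rx_k)(Rx_k)^T,\quad \bar B\leftarrow\beta_k\bar B+(Ry_k)(Ry_k)^T,\quad E\leftarrow(\beta_k/\alpha_k)E.$$

*Its* spectrum *is the sorted union of $E$ and the eigenvalues of $(\bar A,\bar B)$. Its* score *for a vector $z$ is $(Rz)^T\bar A^{-1}(Rz)$.*

To *compress $\mathcal M$ to width $h$*, compute (4) for $(\bar A,\bar B)$ and group the coordinates on which $D$ is constant. Let group $i$ have size $d_i$. If $d_i\le h$, let $\Pi_i=I$. Otherwise let $\Pi_i$ be an $h\times d_i$ matrix of independent $N(0,1/h)$ entries. With $\Pi=\bigoplus_i\Pi_i$, the result is

$$\mathcal M'=(R',I,D',E'),\qquad R'=\Pi T^TR.$$

The diagonal matrix $D'$ keeps $\min(d_i,h)$ entries from group $i$. The remaining entries form a diagonal matrix $D''$, and they are appended to $E$ to give $E'$.

**LEMMA 1.** *Suppose there are at most $g\le e^{C\ell}$ groups. Let $\mathcal V$ be a finite family of subspaces of $\mathbb R^d$ of dimension at most $K$, fixed before $\Pi$ is drawn. Let $h\ge C\gamma^{-2}(K+\log|\mathcal V|+\ell)$. Then w.h.p. the following holds for every $V\in\mathcal V$. If $\mathcal M$ and $\mathcal M'$ are advanced through the same samples, whose vectors all lie in $V$, then their spectra agree entrywise within $\approx_{4\gamma}$. Their scores for every $z\in V$ agree within $\approx_{2\gamma}$.*

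*Proof.* Let $V_i$ be the projection of $T^TRV$ onto the coordinates of group $i$. By F2 and a union bound, w.h.p. $\|\Pi_iv\|^2\approx_\gamma\|v\|^2$ for all $V$, all $i$ and all $v\in V_i$.

Fix $V$, and define a square matrix $F_i$ of order $d_i$ as follows. On $V_i$ it equals $\Pi_i$, padded with zeros. It maps $V_i^\perp$ isometrically onto the orthogonal complement of the image of $V_i$. Then $F_iF_i^T\approx_\gamma I$. Since $D$ is scalar on each group, $F=\bigoplus_iF_i$ satisfies both

$$FF^T\approx_\gamma I\qquad\text{and}\qquad FDF^T\approx_\gamma D.$$

Let $S$ be $FT^T$ with its rows permuted so that the padded coordinates come last. By (4),

$$S\bar AS^T\approx_{2\gamma}I,\qquad S\bar BS^T\approx_{2\gamma}D'\oplus D'',\qquad SRv=(R'v,0)\quad(v\in V).$$

Advancing multiplies the matrices by positive scalars and adds positive semidefinite terms. By the last identity, these terms agree exactly on the two sides. Let $a$ and $b$ be the products of the $\alpha_k$ and of the $\beta_k$. The advanced matrices therefore satisfy

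$$S\bar AS^T\approx_{2\gamma}\bar A'\oplus aI,\qquad S\bar BS^T\approx_{2\gamma}\bar B'\oplus bD''.$$

Congruence preserves the eigenvalues of a pencil, and adjoining the same advanced list $E$ to both sides preserves entrywise closeness after sorting. This proves the claim about spectra. For the scores, invert the first relation and evaluate it at $SRz=(R'z,0)$. ∎

The matrix $F$ depends on the future samples, but the algorithm never computes it.

### 2.2 The Eigenvalue Algorithm

Let $L=\lceil\log_2d\rceil$ and $\gamma=\epsilon/(4L+1)$. Let $g=O(\gamma^{-1}\log\kappa)$ be the number of integer powers of $e^\gamma$ in $[\kappa^{-2},\kappa^2]$, and put $h_j=\lceil C2^jg\ell/\gamma^2\rceil$. For $0\le j\le L$ and each multiple $s$ of $2^j$, we build a reduced pencil $\mathcal M_{j,s}$ describing time $s$.

**Step 1.** The top level is exact: $\mathcal M_{L,s}=(I,A_s,B_s,\emptyset)$.

**Step 2.** For $j<L$, the *parent* of $\mathcal M_{j,s}$ is $\mathcal M_{j+1,s'}$, where

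$$s'=\max\{0,\;2^{j+1}(\lfloor s/2^{j+1}\rfloor-1)\}.$$

Advance a copy of the parent to time $s$ in one batch, and compress it to width $h_j$.

**Step 3.** Build the pencils with $s=0$ during preprocessing. For $s>0$, spread the work on $\mathcal M_{j,s}$ evenly over the times $s,\dots,s+2^j-1$.

**Step 4.** At time $k$, output the spectrum of $\mathcal M_{0,k}$, with each entry rounded to the nearest of the $g$ grid points.

A parent is always complete before work on its child begins. The algorithm aborts if a compression meets values outside the grid or exceeds its allotted work.

**THEOREM 1.** *Let A1 hold. Each sample may depend on all earlier outputs. The algorithm uses $\tilde O(d^\omega)$ operations for preprocessing and $\tilde O(\epsilon^{-4}d^{\omega-1})$ operations at each sample. With probability at least $1-\delta$, (2) holds for all $k\le n$.*

*Proof.* Fix the random choices of the source, so that each sample is a function of the earlier outputs. An output is determined by the multiplicities of the $g$ grid points, so it takes at most $(d+1)^g$ values.

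Consider the compression that produces $\mathcal M_{j,s}$. Condition on its parent, on its matrix $T$, and on the history up to the arrival of sample $s$. The next $3\cdot2^j$ samples then have at most $(d+1)^{3\cdot2^jg}$ possible values. Their spans form a family that does not depend on $\Pi$, and each has dimension at most $6\cdot2^j$. The width $h_j$ is large enough for Lemma 1. By a union bound, we may assume that its conclusion holds for every compression.

In Step 2 we have $s-s'\le3\cdot2^j$. Hence the ancestor of $\mathcal M_{j,s}$ at level $i$ describes a time at most $3(2^i-2^j)$ before $s$. Advance all these ancestors to time $s$. Lemma 1 applies to each consecutive pair, and the top ancestor becomes the exact pencil $(A_s,B_s)$.

By induction over the compressions, every pencil to be compressed thus has its spectrum within $\approx_{4L\gamma}$ of the true one, and no abort occurs. The same bound holds for $\mathcal M_{0,k}$. The final rounding adds at most $\gamma$, which proves (2).

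For the cost, put $q=gh_0=\tilde O(\epsilon^{-4})$. The parent of $\mathcal M_{j,s}$ has order at most $m=\min(d,2^{j+1}q)$, and $2^j=O(m)$. Three tasks are needed: multiplying its matrix $R$ by $O(2^j)$ samples, computing (4), and forming $R'$. Together they take $\tilde O(dm^{\omega-1})$ operations. The work per sample at level $j$ is therefore

$$\tilde O\big(d\,m^{\omega-2}\cdot m/2^j\big)=\tilde O(q\,d^{\omega-1}).$$

The top level takes $O(d^\omega)$ operations per $2^L$ samples. Summing over the $L+1$ levels gives the bound per sample. Preprocessing builds one pencil of order at most $d$ on each level. ∎

### 2.3 All Spectra for the Cost of One

The next lemma is the online row sampling of Cohen, Musco and Pachocki [9]. We obtain the sampling probabilities from the scores of the algorithm above.

**LEMMA 2.** *Let A2 hold and let $e^{-C\ell}\le\zeta\le1$. One can decide online to keep and rescale some of the $x_k$ so that, w.h.p., the resulting sums $\tilde A_k$, started at $A_0$, satisfy $\tilde A_k\approx_\zeta A_k$ for all $k$. Moreover, w.h.p. $\tilde O(d/\zeta^2)$ vectors are kept, and the cost is $\tilde O(nd+\zeta^{-2}d^\omega)$. The same holds for $B_k$.*

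*Proof.* Condition on the data. Run the algorithm of Theorem 1 with accuracy $1/2$ on the pencil $(\tilde A,\tilde A)$, feeding it only the kept vectors. At level $j$, apply Lemma 1 to all spans of at most $6\cdot2^j$ of the vectors $x_1,\dots,x_n$. The width $h_j$ suffices for this family. The samples pending at that level, together with the next $x_k$, lie in one such span.

Consequently, w.h.p. the current level-zero score $\hat l_k$ of $x_k$ satisfies

$$\hat l_k\approx_1l_k:=x_k^T\tilde A_{k-1}^{-1}x_k$$

for every $k$. It costs $\tilde O(d)$ to evaluate, because at level zero $\bar A=I$ and $R$ has $\tilde O(1)$ rows. Put $c=C\ell/\zeta^2$. Keep $x_k/\sqrt{\pi_k}$ with probability $\pi_k=\min(1,c\hat l_k)$, and let $\xi_k$ indicate that it is kept.

Fix $t$ and put $u_k=A_t^{-1/2}x_k$. Consider the martingale $\sum_{k\le t}(\xi_k/\pi_k-1)u_ku_k^T$, omitting zero vectors. Stop it just before the first $k$ with

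$$\pi_k<\min(1,\;c\,x_k^TA_{k-1}^{-1}x_k/9).$$

Before stopping, either $\pi_k=1$ or $\pi_k\ge c\|u_k\|^2/9$. Also $\sum_{k\le t}u_ku_k^T\preceq I$. So F3 applies with $\rho=9/c$, and w.h.p. the stopped martingale has final norm at most $\zeta/2$ for every $t$.

If there is no stop through time $k-1$, it follows that $\tilde A_{k-1}\approx_\zeta A_{k-1}$. Together with $\hat l_k\approx_1l_k$, this excludes a stop at time $k$. Induction gives the approximation for all $k$.

Each kept vector multiplies $\det\tilde A$ by $1+l_k/\pi_k\ge1+1/(ec)$. Since $\det\tilde A_k\le(e\kappa)^d\det A_0$, only $O(cd\log\kappa)$ vectors are kept. Theorem 1 then gives the cost. ∎

**THEOREM 2.** *Let A1 and A2 hold. With probability at least $1-\delta$, (2) is achieved for all $k\le n$ in $\tilde O(nd+\epsilon^{-6}d^\omega)$ operations in total.*

*Proof.* Thin both sequences by Lemma 2 with $\zeta=\epsilon/4$. Apply Theorem 1, with accuracy $\epsilon/2$ and range $\kappa^2$, to the $\tilde O(d/\epsilon^2)$ kept samples. ∎

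## 3 Adaptive Computation of the Leading Eigenvectors

Throughout this section A1 and A2 hold, $1\le p\le d$, and $\gamma=\epsilon/25$. Every pencil $(A_s,B_t)$ then has its eigenvalues in $[\kappa^{-2},\kappa^2]$. Put

$$P(s,t)=\sum_{i\le p}\log\lambda_i(A_s,B_t).$$

This function is nonincreasing in $s$ and nondecreasing in $t$.

**DEFINITION.** *An interval of times $[s,t]$ is* calm *if $P(k,k)-P(k,s)\le\gamma$ for all $k\in[s,t]$. Let $r$ be the least number of calm intervals that partition $\{0,\dots,n\}$.*

Thus, on a calm interval, ignoring the new signal samples barely changes the leading eigenvalues. Single times are calm, and so are subintervals of calm intervals. If $B_k$ is constant, then $r=1$.

**ASSUMPTION (A3).** *The data are random and satisfy A1 and A2 with probability one. For each $k$, the vectors $y_1,\dots,y_k$ are exchangeable conditionally on $A_k$.*

We write $\hat X$ for the $p$th compound of $X$, the matrix of its $p\times p$ minors. The following facts are standard [6]. Compounds are multiplicative, and they preserve the order of positive semidefinite matrices. The eigenvalues of $\hat X$ are the products of $p$ eigenvalues of $X$ with distinct indices.

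For $0\preceq X\preceq Z$ with $Z\succ0$, and an integer $\nu\ge1$, we also have

$$\operatorname{tr}X^\nu\le\operatorname{tr}(Z^{\nu-1}X).\tag{5}$$

Indeed, write $X=Z^{1/2}QZ^{1/2}$ with $0\preceq Q\preceq I$. The Lieb–Thirring inequality [6] gives $\operatorname{tr}X^\nu\le\operatorname{tr}(Z^\nu Q^\nu)$, which is at most $\operatorname{tr}(Z^\nu Q)$.

### 3.1 Repairing a Filter

We first need a subroutine that cancels new interference by a small change in a filter. It solves an incremental least-squares problem, of the kind studied in [16], up to a polylogarithmic factor.

**LEMMA 3.** *Let $S$ be a given matrix with at most $N$ rows and columns, where $2\le N\le e^{C\ell}$, and let $\tau>0$. At most $N$ equations $f_i^TSv=z_i$, fixed in advance, arrive one at a time as pairs $(f_i,z_i)$. Assume that the vectors $S^Tf_i$ are linearly independent. Let $\mu_k$ be the least value of $\|v\|^2$ under the first $k$ equations, and put $L=\lceil\log_2N\rceil$.*

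*There is an algorithm that, at each time $k$, either halts or outputs $Sv_k$ for some solution $v_k$ of these equations. W.h.p. the following hold:*

1. *Every output has $\|v_k\|^2\le144(L+1)^2\tau$.*
2. *The algorithm halts at time $k$ only if $\mu_k>\tau$.*
3. *The total cost is $\tilde O(N^\omega)$.*

*Proof.* Put $q=\lceil C\ell(L+1)^2\rceil$, $m_j=q2^j$ and $\sigma^2=16\tau/m_L$. Draw a standard Gaussian matrix $G$ with $m_L$ columns and compute $SG$.

Level $j=0,\dots,L$ stores a time $s_j$, a vector $u_j$ and a matrix $U_j$ with $m_j$ columns. They satisfy $f_i^Tu_j=z_i$ and $f_i^TU_j=0$ for $i\le s_j$. Initially $s_j=0$, $u_j=0$, and $U_j$ consists of the first $m_j$ columns of $SG$.

At time $k$, try the levels in increasing order. Level $j$ *fails* if $k-s_j>2^j$. Otherwise compute the shortest $a$ with

$$f_i^T(u_j+U_ja)=z_i\qquad(s_j<i\le k).$$

The level also fails if there is no such $a$ or if $\|a\|>\sigma$. If all levels fail, halt.

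At the first level $j$ that succeeds, output $u=u_j+U_ja$. Compute an orthonormal basis $O$ of the common kernel of the rows $f_i^TU_j$, $s_j<i\le k$. It has at least $m_j/2$ columns. For every $j'<j$, set $s_{j'}=k$ and $u_{j'}=u$, and let $U_{j'}$ be the first $m_{j'}$ columns of $U_jO$.

By induction, $u_j=SGc_j$ and $U_j=SGQ_j$, where $\|c_j\|\le(L-j)\sigma$ and $Q_j$ has orthonormal columns. Each output is therefore $Sv_k$ with $\|v_k\|\le\|G\|(L+1)\sigma$. By F2, $\|G\|\le3\sqrt{m_L}$ w.h.p., which proves claim 1.

For the analysis, apply Gram–Schmidt to the vectors $S^Tf_i$. The equations become $b_i^Tv=e_i$ with orthonormal $b_i$, and $\mu_k=\sum_{i\le k}e_i^2$. The rows $b_i^TG$ are independent standard Gaussian vectors. All decisions up to time $s$, and all the $c_j$ and $Q_j$ at that time, depend only on the first $s$ of these rows.

Suppose level $j$ is set at time $s$, and let $s<k\le s+2^j$. Let $\Omega$ and $e$ collect the rows $b_i^TG$ and the numbers $e_i$ for $s<i\le k$. Then $\Omega$ is independent of the history at time $s$. By F2 and the choice of $q$, w.h.p. for all such $j,s,k$,

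$$\sigma_{\min}(\Omega Q_j)\ge\sqrt{m_j}/2,\qquad\|\Omega c_j\|\le\sigma\sqrt{m_j}/4.$$

The correction $a$ is the shortest solution of $\Omega Q_ja=e-\Omega c_j$, so

$$\|a\|\le2\sqrt{(\mu_k-\mu_s)/m_j}+\sigma/2.$$

A failure of level $j$ thus implies

$$k-s_j>2^j\qquad\text{or}\qquad\mu_k-\mu_{s_j}>\tau2^{j-L}.\tag{6}$$

At level $L$ the first alternative is impossible. This proves claim 2.

A level that fails is reset to the current time unless the algorithm halts. Hence the intervals $(s_j,k]$ in its failures are disjoint. Before halting, $\mu_k\le144(L+1)^2\tau$ by claim 1. By (6), level $j$ fails $\tilde O(2^{L-j})$ times. Level $j+1$ is tried only after such a failure, and level zero is tried at most $N$ times. A trial at level $j$, with its resets, costs $\tilde O(N2^{j(\omega-1)})$. Summing over $j$ proves claim 3. ∎

### 3.2 The Number of Calm Intervals

**LEMMA 4.** *Under A3, $E[r]=\tilde O(p^3/\epsilon^2)$.*

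*Proof.* Put $\nu=\lceil2p\log d/\gamma\rceil$ and $f(X)=\operatorname{tr}\hat X^\nu$, and define

$$\psi(s,t)=\nu^{-1}\log f(A_s^{-1/2}B_tA_s^{-1/2}).$$

Then $P\le\psi\le P+\gamma/2$, and $\psi$ has the same monotonicity as $P$. By A2, changing one argument changes $\psi$ by at most $M=p\log\kappa$.

Fix $1\le t\le a\le n$. Put $X=A_a^{-1/2}B_tA_a^{-1/2}$ and $u_i=A_a^{-1/2}y_i$ for $i\le t$. Every minor of $X-\theta u_iu_i^T$ is affine in $\theta$. Therefore $f(X-\theta u_iu_i^T)$ is convex on $[0,1]$, and

$$\rho_i:=1-\frac{f(X-u_iu_i^T)}{f(X)}\le\frac{u_i^T\nabla f(X)u_i}{f(X)}.$$

We have $\nabla f(X)\succeq0$ and $\sum_{i\le t}u_iu_i^T\preceq X$. Since $f$ is homogeneous of degree $p\nu$, Euler's identity gives $\sum_{i\le t}\rho_i\le p\nu$. By A3 the $\rho_i$ have equal means, so $E[\rho_t]\le p\nu/t$.

Now $\psi(a,t)-\psi(a,t-1)=-\nu^{-1}\log(1-\rho_t)$. This is at most $2\rho_t$ if $\rho_t\le1/2$, and it is always at most $M$. Hence

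$$E[\psi(a,t)-\psi(a,t-1)]\le2Mp\nu/t\qquad(t\le a).\tag{7}$$

Put $M'=2Mp\nu(1+\log n)$. The increase of the sequence $\psi(t,t)$ at time $t$ is at most $\psi(t,t)-\psi(t,t-1)$. By (7), its increases have expected sum at most $M'$. Its decreases therefore have expected sum at most $M+M'$.

If $[s,t]$ is not calm, then for some $k\in[s,t]$,

$$\gamma/2<\psi(k,k)-\psi(k,s)\le[\psi(k,k)-\psi(t,t)]+[\psi(t,t)-\psi(t,s)].$$

Sum this over the dyadic intervals of one length that are not calm. The first brackets contribute at most $M+M'$ in expectation. By (7), the second brackets contribute at most $M'$. So the expected number of such intervals is at most $2(M+2M')/\gamma$.

There are $O(\log n)$ lengths. The maximal calm dyadic intervals, truncated at $n$, form a partition. Their number is at most one more than the number of dyadic intervals that are not calm. ∎

### 3.3 The Eigenvector Algorithm

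We choose a random nearly optimal filter, repair it for as long as possible, and then choose again. The idea that randomly started power iteration needs few restarts is due to Adil and Saranurak [1]. We use a different potential, which handles $p$ vectors together. Let $\nu$ be an odd integer of order $Cp\ell/\gamma$.

**Step 1.** Thin both sequences by Lemma 2 with $\zeta=\gamma/(4p)$. At most $n'=\tilde O(dp^2/\epsilon^2)$ samples remain. The other steps act only on these, and in them $A_k$, $B_k$ and $P$ refer to the thinned data.

**Step 2.** Divide time into *phases*. A phase starting at time $a$ factors $B_a=JJ^T$ and defines $H_k=J^TA_k^{-1}J$. Two copies of the algorithm of Theorem 1, run on $(A_k,B_k)$ and $(A_k,B_a)$, estimate $P(k,k)-P(k,a)$ within $\gamma$. Start a new phase at time $k$ if the estimate exceeds $3\gamma$.

**Step 3.** Divide each phase into *runs*. At the starting time $s$ of a run, draw a $d\times p$ standard Gaussian matrix $\Gamma$. Compute a basis $Y$ of the range of $H_s^{(\nu-1)/2}\Gamma$ with $Y^TH_sY=I$. Put

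$$Z=JY,\qquad W_s=A_s^{-1}Z,\qquad\Theta=(Y^TY)^{-1}.$$

Compute an $A_s$-orthonormal basis $V$ of $\ker Z^T$. Compute $T$ and $D$ as in (4) for the pencil $(I,\Theta)$.

**Step 4.** For each column $w$ of $W_s$, start the algorithm of Lemma 3 with

$$S=V\oplus I_{n'},\qquad N=d+n',\qquad\tau=\gamma/(144p(L+1)^2),$$

where $L=\lceil\log_2N\rceil$. Write its unknown as $v=(v',\xi)$. The $i$th new sample $x$ supplies the equation

$$x^TVv'+\xi_i=-x^Tw.$$

The repaired columns $w+Vv'$ form $W_k$. Output $\Phi_k=W_kT$. If any of the $p$ copies halts at time $k$, start a new run at $k$ instead.

**THEOREM 3.** *Let A1 and A2 hold. With probability at least $1-\delta$, the algorithm holds an explicit matrix $\Phi_k$ satisfying (3) after every sample, and it uses*

$$\tilde O\big(nd+(p/\epsilon)^C\,r\,d^\omega\big)$$

*operations in total. If A3 also holds, the same accuracy guarantee is achieved at expected cost $\tilde O(nd+(p/\epsilon)^Cd^\omega)$.*

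*Proof.* Condition on the data and on a successful thinning. Every run uses fresh randomness, so its equations are fixed in advance. They are linearly independent because of the variables $\xi_i$. We may therefore assume the conclusions of Theorem 1 and Lemma 3 in all their uses.

*Number of phases.* Thinning changes $P$ by at most $\gamma/2$. If a phase starts at $a$ and the next starts at $k$, then $P(k,k)-P(k,a)>2\gamma$ for the thinned data. So $[a,k]$ is not calm for the original data, and there are at most $r$ phases. While a phase lasts,

$$P(k,k)-P(k,a)\le4\gamma.\tag{8}$$

*Start of a run.* The matrices $H_k$ decrease with $k$ and have the eigenvalues of $(A_k,B_a)$. Put

$$c_t=\det(\Gamma^TH_s^t\Gamma)=\hat\Gamma^T\hat H_s^t\hat\Gamma.$$

In an eigenbasis of $H_s$, this is a weighted sum of squared $p\times p$ Gaussian determinants. The weights are the eigenvalues of $\hat H_s^t$. Each squared determinant has the law of a product $\chi_1^2\chi_2^2\cdots\chi_p^2$ of independent factors.

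Keeping only the largest weight gives $c_\nu\ge e^{\nu P(s,a)-Cp\ell}$ w.h.p. Also $c_0\le e^{Cp\ell}$ w.h.p. The sequence $c_t$ is log-convex, so by the choice of $\nu$,

$$\det\Theta=c_\nu/c_{\nu-1}\ge(c_\nu/c_0)^{1/\nu}\ge e^{P(s,a)-\gamma}.$$

With (8) and $P(s,a)\ge P(k,a)$, we obtain, throughout the run,

$$\det\Theta\ge e^{P(k,k)-5\gamma}.\tag{9}$$

*Accuracy.* We have $Z^TW_k=I$, $W_s^TA_sW_s=I$ and $W_s^TA_sV=0$. A repaired column has squared $A_k$-norm

$$1+\|v'\|^2+\sum_i\xi_i^2,\tag{10}$$

where the sum is over the equations received so far. Put $A'=W_k^TA_kW_k$ and $B'=W_k^TB_kW_k$. Then $A'\succeq W_k^TA_sW_k\succeq I$. By (10) and Lemma 3, $\operatorname{tr}(A'-I)\le\gamma$. Thus $A'\approx_\gamma I$ and $\det A'\le e^\gamma$. Moreover,

$$B'\succeq W_k^TJJ^TW_k\succeq W_k^TJY(Y^TY)^{-1}Y^TJ^TW_k=\Theta.$$

Courant–Fischer gives $\lambda_i(A',B')\le\lambda_i(A_k,B_k)$ for $i\le p$. Together with (9), this has two consequences.

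First, $\det B'\le e^{\gamma+P(k,k)}\le e^{6\gamma}\det\Theta$. Since $B'\succeq\Theta$, we get $B'\approx_{6\gamma}\Theta$.

Second, $\prod_i\lambda_i(A',B')\ge e^{P(k,k)-6\gamma}$. Hence $\lambda_i(A',B')\approx_{6\gamma}\lambda_i(A_k,B_k)$ for every $i\le p$.

It follows that $T^TA'T\approx_{2\gamma}I$ and $T^TB'T\approx_{7\gamma}D$. Therefore $D_{ii}\approx_{9\gamma}\lambda_i(A',B')$, and (3) holds for the thinned data with error $22\gamma$. Returning to the original data adds at most $\gamma$.

*Number of runs.* By (10), the quantity $1+\mu_k$ for column $j$ is the minimum of $w^TA_kw$ subject to $Z^Tw$ being the $j$th unit vector. This minimum is the $j$th diagonal entry of

$$(Z^TA_k^{-1}Z)^{-1}=(Y^TH_kY)^{-1}\succeq I.$$

A halt at time $k$ therefore implies $\det(Y^TH_kY)<1/(1+\tau)$. Define

$$\Delta_k=\hat\Gamma^T\hat H_s^{(\nu-1)/2}(\hat H_s-\hat H_k)\hat H_s^{(\nu-1)/2}\hat\Gamma=c_\nu\big(1-\det(Y^TH_kY)\big).$$

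This is nonnegative and nondecreasing in $k$, and a halt implies $\Delta_k>\tau c_\nu/2$.

Let $\Psi_k=\operatorname{tr}\hat H_k^\nu$. Since $E[\hat\Gamma\hat\Gamma^T]=p!\,I$, inequality (5) gives

$$E[c_\nu]=p!\,\Psi_s,\qquad E[\Delta_k]\le p!\,(\Psi_s-\Psi_k).$$

The second moment of $\chi_1^2\cdots\chi_p^2$ is $K=(p+1)(p+2)/2$ times its squared mean. By Minkowski's inequality, $E[c_\nu^2]\le K(E[c_\nu])^2$. The Paley–Zygmund inequality then gives $c_\nu\ge p!\,\Psi_s/2$ with probability at least $1/(4K)$.

Let $k^*\le n$ be the last time with $\Psi_{k^*}\ge(1-\tau/(32K))\Psi_s$. By Markov's inequality, $\Delta_{k^*}>\tau p!\,\Psi_s/4$ with probability at most $1/(8K)$.

Call the run *good* if $\Delta_{k^*}\le\tau c_\nu/2$. We have shown that each run is good with probability at least $1/(8K)$, given the past. A good run can halt only after $k^*$, when $\Psi$ has fallen by the factor $1-\tau/(32K)$.

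By A2, $\log\Psi$ falls by at most $p\nu\log(e\kappa)$ during a phase. So a phase contains at most $1+32Kp\nu\log(e\kappa)/\tau$ good runs. By a Chernoff bound, w.h.p. it contains $\tilde O((p/\epsilon)^C)$ runs in all.

*Cost.* Each run, and the monitoring of each phase, costs $\tilde O((p/\epsilon)^Cd^\omega)$ by F1, Lemma 3 and Theorem 1. Adding the cost of thinning proves the first assertion.

For the second, use failure probability $\delta/(n+1)$, and abort if the work exceeds the bound for $r=n+1$. The expected cost is then bounded by the stated expression with $E[r]+1$ in place of $r$. Apply Lemma 4. ∎

## 4 Limits on Accuracy and on Eigenvector Tracking

In the online matrix-vector problem (OMv), an $N\times N$ Boolean matrix $M$ is given and $N$ Boolean vectors arrive one at a time. Each product must be returned before the next vector arrives. The OMv conjecture [15] says that no bounded-error algorithm takes $N^{3-\Omega(1)}$ time. It is also shown in [15] that such an algorithm would follow from one that decides whether $u^TMv>0$ for $N$ online pairs $(u,v)$ in $N^{3-\Omega(1)}$ time.

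The next theorem is an unconditional reduction. Reading it as a lower bound requires the conjecture in our arithmetic model. Related reductions for regression, including the use of iterative refinement, appear in [16].

**THEOREM 4.** *Let $0<\eta<1$ and $c\ge0$ be constants. Suppose that one of the following algorithms exists for all fixed sequences satisfying A1 and A2 with $n\le d$, and succeeds with probability at least $1-1/d$.*

1. *For $\kappa=d^2$, it achieves (2) with $\epsilon=d^{-4}$ in $O(d^{3-\eta})$ operations in total.*
2. *For $\kappa=3$, $p=1$ and every $\epsilon$, it achieves (3) in $O(\epsilon^{-c}d^{3-\eta})$ operations in total.*

*Then OMv can be solved with bounded error in $N^{3-\Omega(1)}$ operations.*

*Proof.* Let $d=2N$ with $N$ large.

*Case 1.* Take $x_k=0$, $y_k=(u_k,v_k)$ and

$$A_0=B_0=\begin{pmatrix}I&M/(2N)\\M^T/(2N)&I\end{pmatrix}^{-1}.$$

At time $k$ the sum of the eigenvalues increases by

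$$\|u_k\|^2+\|v_k\|^2+u_k^TMv_k/N\le3N.$$

Hence $\kappa=d^2$ is valid, and the sum never exceeds $5N^2$. Relative accuracy $d^{-4}$ determines each increment within $O(N^{-2})$. This determines the integer $u_k^TMv_k$.

*Case 2.* For $w=(w_1,w_2)$, define $A_0=B_0$ by

$$w^TA_0w=\|w_1\|^2+N^2\|w_2-Mw_1\|^2.$$

Given orthonormal vectors $v_1,v_2,\dots$ and $v_0=0$, supply $x_t=(v_{t-1},0)$ and $y_t=(v_t,0)$. Then $B_t=A_t+y_ty_t^T$. The eigenvalues are $2,1,\dots,1$, and $\kappa=3$ is valid.

By (3), the output $w$ satisfies $(v_t^Tw_1)^2\ge(1-4\epsilon)w^TA_tw$. Scale it so that $v_t^Tw_1=1$. Take $b=\lceil N^{\eta/(4c+4)}\rceil$ and $\epsilon=1/(32b)$. Then

$$\|w_1-v_t\|^2+N^2\|w_2-Mw_1\|^2\le8\epsilon=1/(4b).\tag{11}$$

We build procedures $\mathrm{Mult}_i$ that approximate $Mv$ with error at most $E_i\|v\|$. The procedure $\mathrm{Mult}_0$ returns zero, so we may take $E_0=N$.

For $i\ge1$, $\mathrm{Mult}_i$ has its own copy of the assumed algorithm. It stores an orthonormal list of vectors $v_s$ and estimates $g_s$ of $Mv_s$. On input $v$, it orthogonalizes $v$ against the list. If the remainder is nonzero, it normalizes it to a new vector $v_t$, obtains $w$ as in (11), and sets

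$$g_t=w_2+\mathrm{Mult}_{i-1}(v_t-w_1).$$

It returns $\sum_s(v_s^Tv)g_s$. After every $b$ new vectors, it replaces their estimates by exact products. This takes $O(N^2b^{\omega-2})$ operations.

By (11), $\|g_t-Mv_t\|\le(N^{-1}+E_{i-1})/(2\sqrt b)$. At most $b$ estimates are inexact at any time. By Cauchy–Schwarz we may therefore take $E_i=(N^{-1}+E_{i-1})/2$. For $i=\lceil2\log_2N\rceil$ this gives $E_i\le2/N$, and the product with a Boolean vector is recovered by rounding.

The inputs to copy $i$ depend only on the OMv instance and on copies of higher index. They are thus independent of its own random choices.

Restart all procedures after every $\lceil N^{1-\eta/2}\rceil$ queries. Then $O(N^{\eta/2}\log N)$ copies are used, and all succeed with probability $1-o(1)$. Up to a factor $\log N$, the copies cost $O(N^{3-\eta/4})$, the work on the lists costs $O(N^{3-\eta/2})$, and the exact products cost $O(N^3b^{\omega-3})$. Forming $A_0$ costs $O(N^\omega)$. Each term is $N^{3-\Omega(1)}$. ∎

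## 5 Concluding Remarks

Under A1 alone, the whole generalized spectrum can be followed to fixed relative accuracy in subquadratic time per sample. Under A1 and A2, all the intermediate spectra together cost about as much as the best known batch computation of the last one. Under A3, the same holds in expectation for a fixed number of leading eigenvectors. Theorem 4 gives a conditional separation between eigenvalues and eigenvectors on unrestricted data.

The results are asymptotic operation counts and rely on fast matrix multiplication. We have not analyzed rounding errors or run experiments. The powers of $1/\epsilon$ and $p$ are not optimized. It remains open whether the term $rd^\omega$ in Theorem 3 can be reduced to $d^\omega+rd^2$, and whether eigenvectors can be maintained as cheaply when the data depend on the outputs.
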